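\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf E\,}
\renewcommand{\P}{\mathbf P}
\newcommand{\R}{\mathbf R}
\newcommand{\FF}{\mathfrak F}
\newcommand{\Law}{\mathcal L}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Two-sided estimates for concentration functions]
{Two-sided estimates for concentration functions\\
of $n$-fold convolutions via subset sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an arbitrary distribution $F$ on the line and any $b>0$, we estimate
the concentration function $Q(F^n,b)$ from both sides, with absolute
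constants, by the reciprocal of a covering number. This is the mean number
of intervals of length $b$ needed to cover half of the subset sums of a
sample from the symmetrization of $F$. The sample size is $[n/24]$ in the
upper bound and $4n$ in the lower bound; the latter has an additive error
$10^{-n}$. The same method gives a multiplicative inequality valid at all
scales. If $W$ is the law of a sum $\sum\pm a_j$ with independent fair signs
and variance $\sigma^2$, and $N$ intervals of length $b$ are needed to cover
half of its mass, then $Q(HW^6,b)\le c\,Q(H,\sigma+b)/N$ for every
distribution $H$. If such a $W$ is absolutely continuous, then its
characteristic function belongs to $L^6$.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\FF$ is the class of Borel probability measures on $\R$, and
$\Law(\xi)$ is the law of $\xi$. We write $E_a$ for the unit mass at $a$,
$E=E_0$, and $\Phi_t$ for the centered normal law with variance $t$. Measures
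are multiplied by convolution. The characteristic function of $F$ is
$\wh F$, and $\wt F=\Law(\xi-\xi')$, where $\xi,\xi'$ are independent with
law $F$. The letter $c$ stands for positive absolute constants and
$c(\cdot)$ for positive quantities determined by the arguments shown; their
values may change at each occurrence. The integer part of $x$ is $[x]$.

Along with the concentration function $Q(F,b)=\sup_xF\{[x,x+b]\}$ we use the
covering number
\[
N(F,b)=\min\Bigl\{m:\ F\Bigl\{\,\bigcup_{i=1}^m[x_i,x_i+b]\Bigr\}\ge\frac12
\ \text{ for some }x_1,\dots,x_m\in\R\Bigr\},\qquad b>0.
\]
For $0<\alpha\le1/2$, let $\FF_\alpha$ consist of the discrete distributions
all of whose atoms have mass at least $\alpha$. For $x\in\R^n$ put
\[
B_x=\prod_{j=1}^n\frac{E+E_{x_j}}2 .
\]
Thus $B_x$ gives equal weights to the $2^n$ subset sums of $x_1,\dots,x_n$,
counted with multiplicity, and its factors belong to $\FF_{1/2}$.

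We are concerned with the order of magnitude of $Q(F^n,b)$. General upper
bounds are due to Kolmogorov (1958), Rogozin (1961), Esseen (1968) and Kesten
(1969). Hall (1983) and Griffin, Jain and Pruitt (1984) found the true order,
for fixed $F$ and $b$, when the normalized sums are stochastically compact.
In general the answer depends on the arithmetic structure of $F$, see Arak
(1981). G\"otze and Zaitsev (1998, 2000) proposed to reduce the problem to a
coarser one. Let $F=(1-p)U+pV$, where $0<p<1$, $U=\Law(X)$, $\E X=0$ and
$0<\sigma^2=\E X^2<\infty$. Corollary~1 of their second paper says that, for
any $H\in\FF$,
\begin{equation}\label{GZ}
Q(HF^n,b)\le\frac{c\,b}{\sigma\sqrt{n(1-p)}}\,Q(H,\sigma\sqrt n)
\qquad\text{if}\quad
b\ge\sigma^{-2}\,\E X^2\min\{|X|,\sigma\sqrt n\}.
\end{equation}
The condition on $b$ comes from the Central Limit Theorem. Under this
condition the sum of the $U$-distributed summands is spread over about
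$\sigma\sqrt{n(1-p)}/b$ intervals of length $b$, and \eqref{GZ} gains the
reciprocal of this number.

Our purpose is to show that the reciprocal of a covering number is gained at
every scale, even where normal approximation is impossible. The bound
$Q(W,b)\ge1/(2N(W,b))$ is trivial. There is no apparent reason for a bound in
the other direction, since $N$ ignores small portions of the mass, while $Q$
may be determined by one of them. Nevertheless, the following holds.

\begin{theorem}\label{T1}
For each $0<\alpha\le1/2$ there is a positive integer $k=k(\alpha)$, with
$k(1/2)=6$, having the following property. Let $W$ be a finite or a weakly
convergent infinite convolution of distributions from $\FF_\alpha$, and let
$\sigma^2$ be its variance \textup(which is necessarily finite\textup). Then,
for all $H\in\FF$ and $b>0$,
\begin{equation}\label{main}
Q(HW^k,b)\le\frac{c(\alpha)}{N(W,b)}\,Q(H,\sigma+b).
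\end{equation}
Moreover,
\begin{equation}\label{fourier}
b\int_{|t|\le1/b}|\wh W(t)|^k\,dt\le\frac{c(\alpha)}{N(W,b)}.
\end{equation}
\end{theorem}

In particular, if $W=\Law(\sum\pm a_j)$ with independent fair signs, then
\[
\frac1{2N(W^6,b)}\le Q(W^6,b)\le\frac c{N(W,b)},
\]
whatever the number, the sizes and the arithmetic relations of the $a_j$.
Some restriction on $W$ is needed. If $W=\frac13E+\frac23\Phi_1$, then
$Q(W^k,b)\ge3^{-k}$, whereas $N(W,b)\to\infty$ as $b\to0$. For arbitrary
summands one has to take the covering number conditionally on a sample.

\begin{theorem}\label{T2}
Let $F_1,\dots,F_n\in\FF$, and let $Y=(Y_1,\dots,Y_n)$ have independent
coordinates with $\Law(Y_j)=\frac{23}{24}E+\frac1{24}\wt F_j$. Then, for all
$b>0$,
\[
Q(F_1\cdots F_n,b)\le\frac c{\E N(B_Y,b)}.
\]
\end{theorem}

For identically distributed summands this bound has a converse. Define
\[
N_m(F,b)=\E N\bigl(B_{(X_1,\dots,X_m)},b\bigr),\qquad N_0(F,b)=1,
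\]
where $X_1,X_2,\dots$ are independent with law $\wt F$.

\begin{corollary}\label{C1}
For all $F\in\FF$, $b>0$ and $n\ge1$,
\begin{equation}\label{two}
\frac c{N_{4n}(F,b)}-10^{-n}\le Q(F^n,b)\le\frac c{N_{[n/24]}(F,b)}.
\end{equation}
\end{corollary}

No moment, regularity or arithmetic condition is imposed here, and $F$ and
$b$ may depend on $n$. An exponential remainder cannot be avoided, because
$N_m(F,b)\le2^m$. For fixed $F$ and $b$ it is negligible: if $Q(F,A)\ge1/2$,
then $Q(F^n,b)\ge2^{-n}/(1+nA/b)$. Thus \eqref{two} describes the decay of
$Q(F^n,b)$ for every $F$, up to constant factors in the value and in $n$. If
the ratios $Q(F^n,b)/Q(F^{2n},b)$ are bounded in $n$, it follows that
$Q(F^n,b)\,N_n(F,b)$ stays between two positive constants.

We can now remove the condition on $b$ from \eqref{GZ}.

\begin{corollary}\label{C2}
Let $F=(1-p)U+pV$, where $U,V\in\FF$, $0\le p<1$, and $U$ has variance
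$\sigma^2<\infty$. Put $m=[n(1-p)/96]$. Then, for all $H\in\FF$ and $b>0$,
\[
Q(HF^n,b)\le\frac c{N_m(U,b)}\,Q(H,\sigma\sqrt n+b).
\]
\end{corollary}

If $b$ satisfies the condition in \eqref{GZ}, then $b\ge c\sigma$ and, by
normal approximation, $Q(U^j,b)\le cb/(\sigma\sqrt j)$ for $1\le j\le n$. The
lower bound in \eqref{two} gives $N_m(U,b)\ge c\sigma\sqrt{n(1-p)}/b$. So we
recover \eqref{GZ} in its nontrivial range $b\le\sigma\sqrt n$.

For point probabilities the constant in Theorem~\ref{T1} disappears. Let
$h(W)=-\sum_yW\{y\}\log W\{y\}$ be the Shannon entropy of a discrete law $W$.

\begin{corollary}\label{C3}
If $W$ is a finite convolution of distributions from $\FF_\alpha$ and
$k=k(\alpha)$, then
\[
Q(W^k,0)\le e^{-h(W)}\le Q(W,0).
\]
\end{corollary}

For $W=B_{(1,1)}$ we have $Q(W^2,0)=3/8>2^{-3/2}=e^{-h(W)}$. Hence the least
power for which \eqref{main} holds with $\alpha=1/2$ lies between $3$ and
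$6$. We do not know its value.

The estimation of $Q(B_x,b)$ is the Littlewood--Offord problem. The inverse
theorems of Tao and Vu (2009) and Nguyen and Vu (2011) assume that
$Q(B_x,0)\ge n^{-A}$ and place most of the $x_j$ in a generalized arithmetic
progression. In the latter paper its size is $O(1/Q(B_x,0))$, with a constant
depending on $A$. Theorem~\ref{T2} yields no progression, but it yields a
covering of this size with an absolute constant, however small the
concentration is. Jain, Sah and Sawhney (2021) bounded the number of distinct
subset sums in terms of $n$ and $Q(B_x,0)$, and Li (2026) obtained
multiplicative comparisons between R\'enyi entropies of $B_x$. A comparison
of entropies up to a factor determines a probability only up to a power. In
the results above the exponent is exactly one, at the price of a fixed number
of convolutions or a fixed thinning.

Esseen's (1968) inequality
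\begin{equation}\label{esseen}
Q(F^n,b)\le c\,b\int_{|t|\le1/b}|\wh F(t)|^n\,dt
\end{equation}
is also sharp up to a change of $n$, by Parseval's identity. However, its
right-hand side is as sensitive to small portions of the mass as its
left-hand side. Inequality \eqref{fourier} shows that, for the laws of
Theorem~\ref{T1}, Esseen's integral is controlled by the bulk of the
distribution. This has a consequence for infinite convolutions, which by
Jessen and Wintner (1935) are of pure type.

\begin{corollary}\label{C4}
Let $W$ and $k$ be as in Theorem~\ref{T1}. If $W$ is absolutely continuous,
then $\wh W\in L^k(\R)$, and so $W^k$ has a bounded continuous density. Some
convolution power of $W$ is absolutely continuous if and only if
$\wh W\in L^r(\R)$ for some $1\le r<\infty$.
\end{corollary}

Thus, for an arbitrary square summable sequence $(a_j)$, the convergence of
$\int_\R\prod_j|\cos a_jt|^r\,dt$ with $r=6$ is necessary for the absolute
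continuity of $\Law(\sum\pm a_j)$. Convergence with $r=2$ is the classical
sufficient condition, see Kahane and Salem (1958).

The proofs rest on a differential inequality for R\'enyi entropies
(Lemma~\ref{Ldiff}). The entropy lost by raising the order is compensated by
adding summands, and in this way we pass from an order below one, which
controls $N$, to an order above one, which controls $Q$. The idea of moving
an exponent by means of a logarithmic Sobolev inequality is due to Gross
(1975). At order one, Lemma~\ref{Ldiff} is an analogue of the bounds for
varentropy by entropy production in Salez (2025) and Blachar, Hermon and
Salez (2026). Averaging logarithms of norms over random sets of coordinates
was suggested by the work of Samorodnitsky (2020) on the Boolean cube, and
Lemma~\ref{Lavg} is close to his Lemma~1.8. The reduction to two-point
summands by conditioning goes back to Kolmogorov (1958).

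\section{Proofs}

We use freely the elementary inequalities
\[
Q(FG,b)\le Q(F,b),\qquad N(FG,b)\ge N(F,b),\qquad
Q(F,b')\le(1+b'/b)\,Q(F,b).
\]
If $G$ has density $g$, its R\'enyi entropy of order $q>0$ is
\[
R_q(G)=\frac1{1-q}\log\int g^q,
\]
with the limiting values $R_1(G)=-\int g\log g$ and
$R_\infty(G)=-\log\|g\|_\infty$. It is nonincreasing in $q$, and
$\|g\|_q=\exp\{-(1-1/q)R_q(G)\}$. Splitting the line into intervals of length
$\sqrt t$ shows that
\begin{equation}\label{smooth}
c\,Q(F,\sqrt t)\le\sqrt t\,e^{-R_\infty(F\Phi_t)}\le c\,Q(F,\sqrt t),
\qquad F\in\FF.
\end{equation}
For $0<q\le\infty$, $q\ne1$, we also have
\begin{equation}\label{incr}
R_q(G)\le R_q(FG)\quad(F\in\FF),\qquad
R_q(FG)\le R_q(G)+\log(1/\alpha)\quad(F\in\FF_\alpha).
\end{equation}
The first relation follows from Jensen's inequality. For the second, note
that
\[
\Bigl(\sum_xF\{x\}\,g(y-x)\Bigr)^q\ge\alpha^{q-1}\sum_xF\{x\}\,g(y-x)^q
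\]
if $q>1$, and that the opposite inequality holds if $q<1$.

Put $\Ent\zeta=\E\zeta\log\zeta-\E\zeta\,\log\E\zeta$ for $\zeta>0$. Three
known facts are needed. First, if $\zeta$ is a function of independent
variables, then $\Ent\zeta\le\sum_j\E\Ent_j\zeta$, where $\Ent_j$ acts on the
$j$-th variable alone (Boucheron, Lugosi and Massart (2013), Chapter~4).
Second, by Gross (1975),
\begin{equation}\label{LSG}
\Ent u(\eta)^2\le2t\,\E u'(\eta)^2,\qquad\Law(\eta)=\Phi_t .
\end{equation}
Third, by Diaconis and Saloff-Coste (1996, Theorem~A.1),
\begin{equation}\label{LSD}
\Ent u(\xi)^2\le L\Var u(\xi),\qquad\Law(\xi)\in\FF_\alpha,
\end{equation}
where $L=(1-2\alpha)^{-1}\log(\alpha^{-1}-1)$ for $\alpha<1/2$, and $L=2$ for
$\alpha=1/2$.

From now on $b>0$ is fixed, and
\[
\rho_q(F)=R_q(F\Phi_{qb^2}),\qquad F\in\FF.
\]
Note that the variance of the smoothing grows with the order.

\begin{lemma}\label{Lcover}
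If $0<q<1$ and $F\in\FF$, then $b\,N(F,b)\le c(q)\,e^{\rho_q(F)}$.
\end{lemma}

\begin{proof}
Let $w_j=F\{[jb,(j+1)b)\}$ and $S=\sum_jw_j^q$. On the $j$-th interval the
density of $F\Phi_{qb^2}$ is at least $c(q)w_j/b$. Hence
$bS^{1/(1-q)}\le c(q)e^{\rho_q(F)}$, and we may assume $S<\infty$. Put
$\varepsilon=(2S)^{-1/(1-q)}$. The intervals with $w_j<\varepsilon$ carry
mass at most $\varepsilon^{1-q}S=1/2$. There are at most $1/\varepsilon$
other intervals, so $N(F,b)\le1/\varepsilon$.
\end{proof}

\begin{lemma}\label{Lelem}
Let $q\in[1/2,2]$, $q\ne1$, and $\gamma=(q-1)/2$. Let
$\Law(\xi)\in\FF_\alpha$, and let $r=r(\xi)>0$ satisfy $\E r=1$. Then
\[
\frac L{4\gamma^2}\,\E r(r^\gamma-1)^2\le K\,\frac{\E r^q-1}{q(q-1)},
\]
where $K$ depends only on $\alpha$, and $K=1$ for $\alpha=1/2$.
\end{lemma}

\begin{proof}
We have $r\le1/\alpha$, $-1/4\le\gamma\le1/2$ and
$|r^\gamma-1|\le|\gamma\log r|\max\{1,r^\gamma\}$. Therefore
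$\sqrt r\,|r^\gamma-1|/|\gamma|$ is at most $r^{1/4}|\log r|\le4(1-r)$ if
$r\le1$, and at most $r\log r\le(r-1)/\alpha$ if $r\ge1$. On the other hand,
Taylor's formula gives
\[
\frac{\E r^q-1}{q(q-1)}\ge\frac{\alpha^2}2\,\E(r-1)^2 .
\]
This proves the lemma with $K=c(\alpha)$.

If $\alpha=1/2$, then $r=1\pm z$ with equal probabilities, where $0\le z<1$.
The binomial series gives $\E r^s=1+\frac12s(s-1)M(s)$, where
\[
M(s)=z^2+2\sum_{j\ge2}\frac{(2-s)(3-s)\cdots(2j-1-s)}{(2j)!}\,z^{2j}.
\]
The function $M$ is nonincreasing for $s\le2$. Since $q=1+2\gamma$, we get
\[
\begin{split}
\E r(r^\gamma-1)^2&=\E r^q-2\,\E r^{1+\gamma}+1\\
&=\gamma^2M(q)+(1+\gamma)\,\gamma\,\bigl(M(1+2\gamma)-M(1+\gamma)\bigr)
\le\gamma^2M(q)
\end{split}
\]
for either sign of $\gamma$. As $L=2$ and $(\E r^q-1)/(q(q-1))=M(q)/2$, we
may take $K=1$.
\end{proof}

Define $a(q)=1+|q-1|/2$ if $\alpha=1/2$, and $a(q)=K/\alpha^2$ if
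$\alpha<1/2$.

\begin{lemma}\label{Ldiff}
Let $W=F_1\cdots F_n$ with $F_j\in\FF_\alpha$, and let $W_j$ be the same
product with the $j$-th factor omitted. Put
\[
\Delta_j^-=\rho_q(W)-\rho_q(W_j),\qquad
\Delta_j^+=\rho_q(WF_j)-\rho_q(W).
\]
Then, for $q\in[1/2,2]$, $q\ne1$,
\[
\frac d{dq}\,\rho_q(W)\ge-\frac{a(q)}q\sum_{j=1}^n
\min\{\Delta_j^-,\,2\Delta_j^+\}.
\]
\end{lemma}

\begin{proof}
Let $\eta,\xi_1,\dots,\xi_n$ be independent with laws $\Phi_t,F_1,\dots,F_n$.
Let $S$ be their sum, $f$ the density of $S$, and $Z=\int f^q$. All densities
in this proof are finite mixtures of translates of one normal density. In
particular, they are positive, differentiation under the integral sign and
integration by parts are justified, and $R_q(W\Phi_t)$ is smooth in
$(q,t)\in(0,\infty)^2$. Direct differentiation and the equation
$\partial_tf=f''/2$ give
\[
\frac\partial{\partial q}R_q(W\Phi_t)
=-\frac{\Ent f(S)^{2\gamma}}{4\gamma^2Z},
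\qquad
\frac\partial{\partial t}R_q(W\Phi_t)=\frac q{2Z}\int f^{q-2}(f')^2,
\]
where $\gamma=(q-1)/2$. Apply the subadditivity of $\Ent$ to
$f(S)^{2\gamma}$. By \eqref{LSG}, the contribution of $\eta$, divided by
$4\gamma^2Z$, is at most
\[
\frac t{2Z}\int f^{q-2}(f')^2=\frac tq\,\frac\partial{\partial t}R_q(W\Phi_t).
\]
Take $t=qb^2$, so that $dt/dq=t/q$. Then this contribution is cancelled in
the total derivative with respect to $q$. Applying \eqref{LSD} to the other
variables, we obtain
\begin{equation}\label{sumT}
\frac d{dq}\,\rho_q(W)\ge-\sum_jT_j,\qquad
T_j=\frac L{4\gamma^2Z}\int g_j(y)\Var\bigl(f(y+\xi_j)^\gamma\bigr)\,dy,
\end{equation}
where $g_j$ is the density of $W_j\Phi_t$.

Fix $j$ and drop it from the notation. Let $u$ be either $g$ or $f$, and put
$v(y)=\E u(y-\xi)$. Apply Lemma~\ref{Lelem} to $r=u(y-\xi)/v(y)$, multiply by
$v(y)^q$ and integrate. The result is
\begin{equation}\label{uv}
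\frac L{4\gamma^2}\int\E u(y-\xi)\bigl(u(y-\xi)^\gamma-v(y)^\gamma\bigr)^2dy
\le\frac K{q(q-1)}\int(u^q-v^q).
\end{equation}

We first compare $T$ with $\Delta^-$. The variance in \eqref{sumT} is at most
$\E(f(y+\xi)^\gamma-g(y)^\gamma)^2$. Replace $y$ by $y-\xi$ in the integral
and use \eqref{uv} with $u=g$, $v=f$. Since $\int g^q=Ze^{(q-1)\Delta^-}$,
this yields
\begin{equation}\label{minus}
qT\le K\,\frac{e^{(q-1)\Delta^-}-1}{q-1}.
\end{equation}

Next we compare $T$ with $\Delta^+$. Let $x,x'$ range over the atoms of
$\xi$, with masses $\pi_x,\pi_{x'}$. The variance in \eqref{sumT} equals
\[
\frac12\sum_{x\ne x'}\pi_x\pi_{x'}
\bigl(f(y+x)^\gamma-f(y+x')^\gamma\bigr)^2 .
\]
Put $v(y)=\E f(y-\xi)$ and
$\psi_x=\int f(y-x)\bigl(f(y-x)^\gamma-v(y)^\gamma\bigr)^2dy$. For every atom
$x$ we have $f(y+x)\ge\alpha g(y)$. Using this and replacing $y$ by $y-x-x'$,
we find that
\[
\begin{split}
&\int g(y)\bigl(f(y+x)^\gamma-f(y+x')^\gamma\bigr)^2dy\\
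&\qquad\le\frac1\alpha\int\min\{f(y-x),f(y-x')\}
\bigl(f(y-x)^\gamma-f(y-x')^\gamma\bigr)^2dy
\le\frac2\alpha\,(\psi_x+\psi_{x'}).
\end{split}
\]
So the integral in \eqref{sumT} is at most
$2\alpha^{-1}\sum_x\pi_x(1-\pi_x)\psi_x
\le2\alpha^{-1}(1-\alpha)\,\E\psi_\xi$. Now \eqref{uv} with $u=f$, together
with $\int v^q=Ze^{(1-q)\Delta^+}$, gives
\begin{equation}\label{plus}
qT\le\frac{2(1-\alpha)}\alpha\,K\,\frac{e^{(1-q)\Delta^+}-1}{1-q}.
\end{equation}

By \eqref{incr}, both $\Delta^-$ and $\Delta^+$ lie in $[0,\log(1/\alpha)]$.
For $\Delta$ in this interval and $0<|s|\le1$ we have
$(e^{s\Delta}-1)/s\le\Delta/\alpha$. If $\alpha=1/2$, the monotonicity and
convexity of $(e^z-1)/z$ give the better bound
\[
\frac{e^{s\Delta}-1}s\le\Delta\Bigl(1+|s|\Bigl(\frac1{\log2}-1\Bigr)\Bigr)
\le\Delta\Bigl(1+\frac{|s|}2\Bigr).
\]
In both cases \eqref{minus} and \eqref{plus} imply
$qT\le a(q)\min\{\Delta^-,2\Delta^+\}$.
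\end{proof}

Choose $1/2\le q_0<1<q_1\le2$, depending only on $\alpha$, such that the
function
\[
\lambda(q)=\int_{q_0}^q\frac{2a(s)}s\,ds
\]
satisfies $\lambda(q_1)\le1$. For $\alpha=1/2$ we take
\begin{equation}\label{qq}
q_0=0.98,\qquad q_1=1.52;
\end{equation}
then $\lambda(q_1)=-3\log0.98-0.02+\log1.52+0.52=0.979\ldots$

For a fixed or random vector $x$, let $x^{(\tau)}$ be obtained by keeping
each coordinate with probability $\tau$ and replacing it by zero otherwise.
The choices are independent of each other and of $x$.

\begin{lemma}\label{Lkey}
If $W$ is as in Theorem~\ref{T1}, then
\begin{equation}\label{double}
\rho_{q_1}(W^2)\ge\rho_{q_0}(W).
\end{equation}
If $x\in\R^n$ and $q_0,q_1$ are given by \eqref{qq}, then
\begin{equation}\label{thin}
\rho_{q_1}(B_x)\ge\E\rho_{q_0}\bigl(B_{x^{(1/2)}}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $W=F_1\cdots F_n$. Let $\delta_1,\dots,\delta_n$ be
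independent with law $(1-\tau)E+\tau E_1$, and set
\[
J(q,\tau)=\E\rho_q\Bigl(\prod_jF_j^{1+\delta_j}\Bigr).
\]
This function is smooth in $q$ and polynomial in $\tau$. Let $D_j$ be the
increment of the expression under the expectation when $\delta_j$ changes
from $0$ to $1$. It is nonnegative by \eqref{incr}, it does not depend on
$\delta_j$, and $\partial_\tau J=\sum_j\E D_j$.

Apply Lemma~\ref{Ldiff} to the product for fixed $\delta_1,\dots,\delta_n$.
If $\delta_j=0$, there is one copy of $F_j$, and its $\Delta^+$ equals $D_j$.
If $\delta_j=1$, there are two copies, and the $\Delta^-$ of each equals
$D_j$. In either case the index $j$ contributes at most $2D_j$ to the sum in
that lemma. Hence
\[
\partial_qJ+\lambda'(q)\,\partial_\tau J\ge0 .
\]
Thus $J(q,\lambda(q))$ is nondecreasing on $[q_0,q_1]$, and
$J(q_0,0)\le J(q_1,\lambda(q_1))\le J(q_1,1)$. This is \eqref{double}.

For an infinite convolution, \eqref{incr} and the finite case give
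$\rho_{q_1}(W^2)\ge\rho_{q_0}(F_1\cdots F_n)$ for every $n$. The densities of
$F_1\cdots F_n\Phi_{q_0b^2}$ converge pointwise to that of $W\Phi_{q_0b^2}$.
Since $q_0<1$, Fatou's lemma yields \eqref{double}.

To prove \eqref{thin}, put $F_j=(E+E_{x_j})/2$ and
$J(q,\tau)=\E\rho_q\bigl(\prod_jF_j^{\delta_j}\bigr)$, and define $D_j$
accordingly. Using only the terms $\Delta^-$ in Lemma~\ref{Ldiff}, we get
\[
\partial_qJ\ge-\frac{a(q)}q\sum_j\E\delta_jD_j
=-\frac{\lambda'(q)}2\,\tau\,\partial_\tau J .
\]
So $J$ is nondecreasing along the curve $\tau=\frac12e^{\lambda(q)/2}$,
$q_0\le q\le q_1$, on which $\tau<1$. Therefore $J(q_0,1/2)\le J(q_1,1)$.
\end{proof}

\begin{lemma}\label{Lavg}
Let $\varphi:\R^n\to\R$ be a Borel function. Suppose that replacing any one
coordinate by zero always decreases $\varphi$ by an amount lying in
$[0,\log2]$. If $X$ has independent coordinates, then
\[
\E e^{-\varphi(X)}\le\exp\bigl\{-\E\varphi(X^{(1/2)})\bigr\},\qquad
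\E e^{\varphi(X^{(1/2)})}\le\exp\bigl\{\E\varphi(X)\bigr\}.
\]
\end{lemma}

\begin{proof}
For $n=1$ we may assume that $\varphi(0)=0$. The assertions then follow from
the inequalities $e^{-z}\le1-z/2$ and $(1+e^z)/2\le1+z$, valid for
$0\le z\le\log2$, and from $1+s\le e^s$. For $n>1$, apply this case to the
first coordinate with the others fixed. Averaging $\varphi$ over the first
coordinate preserves the hypothesis in the remaining ones, so induction
completes the proof.
\end{proof}

The last lemma introduces the factor $H$.

\begin{lemma}\label{Lblock}
Let $l\ge2$ be an integer, $l/(l-1)<q\le\infty$, and
$\theta=l^{-1}(1-1/q)^{-1}$, so that $0<\theta<1$. Let $G\in\FF$ have a
bounded density, let $A>0$, and put $w_j=G\{[jA,(j+1)A)\}$. Then, for any
$H\in\FF$,
\[
e^{-R_\infty(HG^l)}\le Q(H,lA)\,e^{-R_q(G)}
\Bigl(\sum_jw_j^{1-\theta}\Bigr)^l .
\]
\end{lemma}

\begin{proof}
Let $g$ be the density of $G$, let $g_j$ be its restriction to the $j$-th
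interval, and put $r=l/(l-1)$. Since $1/r=1-\theta+\theta/q$, H\"older's
inequality gives
\[
\|g_j\|_r\le w_j^{1-\theta}\|g\|_q^\theta=w_j^{1-\theta}e^{-R_q(G)/l}.
\]
The function $g_{j_1}*\dots*g_{j_l}$ vanishes outside an interval of length
$lA$. By Young's inequality it is bounded by $\prod_i\|g_{j_i}\|_r$. Its
convolution with $H$ is therefore bounded by $Q(H,lA)\prod_i\|g_{j_i}\|_r$.
It remains to sum over $j_1,\dots,j_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Write $W=\Law(\sum\xi_j)$ with independent $\xi_j$ and
$\Law(\xi_j)\in\FF_\alpha$. In the infinite case the series converges almost
surely by L\'evy's theorem. Then $\xi_j\to0$, and since all atoms have mass
at least $\alpha$, the $\xi_j$ are uniformly bounded. By the three series
theorem, $\sum\E\xi_j$ converges and $\sigma^2=\sum\Var\xi_j<\infty$. After a
shift we may assume that $\E\xi_j=0$. If $d_j$ is the diameter of the support
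of $\xi_j$, then $\Var\xi_j\ge\alpha^2d_j^2$. Hoeffding's inequality now
gives
\begin{equation}\label{tail}
W\{y:|y|>s\sigma\}\le2e^{-2\alpha^2s^2},\qquad s>0.
\end{equation}

Let $l\ge2$ be the least integer with $l/(l-1)<q_1$, and put $k=2l$. By
\eqref{qq}, $l=3$ and $k=6$ if $\alpha=1/2$. Let $G=W^2\Phi_{q_1b^2}$. By
\eqref{double} and Lemma~\ref{Lcover},
\begin{equation}\label{RN}
b\,e^{-R_{q_1}(G)}\le b\,e^{-\rho_{q_0}(W)}\le\frac{c(\alpha)}{N(W,b)}.
\end{equation}
Apply Lemma~\ref{Lblock} with $q=q_1$ and $A=\sigma+b$. It follows from
\eqref{tail} that $w_j\le c(\alpha)e^{-c(\alpha)j^2}$, so that
$\sum_jw_j^{1-\theta}\le c(\alpha)$. Since $HG^l=HW^k\Phi_{lq_1b^2}$, we
obtain from \eqref{smooth}
\[
Q(HW^k,b)\le c(\alpha)\,b\,e^{-R_\infty(HG^l)}
\le c(\alpha)\,Q(H,\sigma+b)\,b\,e^{-R_{q_1}(G)} .
\]
Together with \eqref{RN}, this proves \eqref{main}.

If $g$ is the density of $G$, the Hausdorff--Young inequality gives
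\[
\int|\wh G|^l\le2\pi\|g\|_{l/(l-1)}^l
=2\pi e^{-R_{l/(l-1)}(G)}\le2\pi e^{-R_{q_1}(G)}.
\]
For $|t|\le1/b$ we have $|\wh G(t)|^l\ge e^{-l}|\wh W(t)|^k$. So
\eqref{fourier} also follows from \eqref{RN}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Let $\xi_j,\xi_j',\varepsilon_j$, $1\le j\le n$, be independent, with
$\Law(\xi_j)=\Law(\xi_j')=F_j$ and $\Law(\varepsilon_j)=(E+E_1)/2$. Put
$X_j=\xi_j-\xi_j'$. The sum $\sum_j(\xi_j'+\varepsilon_jX_j)$ has law
$F_1\cdots F_n$, and its conditional law given all $\xi_j,\xi_j'$ is a shift
of $B_X$.

Take $q_0,q_1$ from \eqref{qq} and put
$\varphi(x)=R_\infty(B_x\Phi_{3q_1b^2})$. By \eqref{incr}, both $\varphi(x)$
and $\rho_{q_0}(B_x)$ satisfy the hypothesis of Lemma~\ref{Lavg}. By
\eqref{smooth} and the first inequality of that lemma,
\begin{equation}\label{first}
Q(F_1\cdots F_n,b)\le\E Q(B_X,b)\le c\,b\,\E e^{-\varphi(X)}
\le c\,b\exp\bigl\{-\E\varphi(X^{(1/2)})\bigr\}.
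\end{equation}

Given $x\in\R^n$, assign each coordinate to one of three groups, uniformly
and independently. This gives $x=z_1+z_2+z_3$, where each vector $z_i$ is
distributed as $x^{(1/3)}$ and $B_x=B_{z_1}B_{z_2}B_{z_3}$. By Young's
inequality and since $q_1>3/2$,
\[
\varphi(x)\ge\frac13\sum_{i=1}^3R_{3/2}(B_{z_i}\Phi_{q_1b^2})
\ge\frac13\sum_{i=1}^3\rho_{q_1}(B_{z_i}).
\]
Average this inequality. Then use, in turn, \eqref{thin}, the second
inequality of Lemma~\ref{Lavg}, and Lemma~\ref{Lcover}. We get
\[
\begin{split}
\E\varphi(X^{(1/2)})&\ge\E\rho_{q_1}\bigl(B_{X^{(1/6)}}\bigr)
\ge\E\rho_{q_0}\bigl(B_{X^{(1/12)}}\bigr)\\
&\ge\log\E\exp\bigl\{\rho_{q_0}\bigl(B_{X^{(1/24)}}\bigr)\bigr\}
\ge\log\Bigl(c\,b\,\E N\bigl(B_{X^{(1/24)}},b\bigr)\Bigr).
\end{split}
\]
The vector $X^{(1/24)}$ has the same law as $Y$. Substitution in
\eqref{first} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
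If all $F_j=F$ in Theorem~\ref{T2}, then $\E N(B_Y,b)=\E N_\mu(F,b)$, where
$\mu$ is binomial with parameters $n$ and $1/24$. The numbers $N_m(F,b)$ are
nondecreasing in $m$. The probabilities $\P\{\mu\ge[n/24]\}$ are positive and
tend to $1/2$, so they are at least $c$. This gives the upper bound.

For the lower bound, let $G\in\FF$, let $g$ be the density of $G\Phi_{b^2}$,
and put
\[
I(G)=b\int|\wh G(t)|^2e^{-b^2t^2}dt=2\pi b\int g^2 .
\]
By \eqref{smooth}, $I(G)\le c\,Q(G,b)$. Enlarging the intervals in the
definition of $N(G,b)$, we find a set of Lebesgue measure at most $3bN(G,b)$
over which the integral of $g$ is at least $1/3$. By the Cauchy--Schwarz
inequality, $I(G)\ge c/N(G,b)$.

Let $X$ consist of $4n$ independent variables with law $\wt F$. Then
$\E|\wh B_X(t)|^2=((1+z)/2)^{4n}$, where $z=|\wh F(t)|^2$. On $[0,1]$ we have
$((1+z)/2)^4\le\max\{z,1/10\}$, because the left-hand side is increasing and
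convex and the inequality holds at $z=1/10$ and $z=1$. Consequently,
\[
\frac c{N_{4n}(F,b)}\le\E\frac c{N(B_X,b)}\le\E I(B_X)
\le I(F^n)+\sqrt\pi\,10^{-n}\le c\,\bigl(Q(F^n,b)+10^{-n}\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C2}]
We may assume that $m\ge1$ and, after a shift, that $U$ has mean zero. Put
$A=\sigma\sqrt n+b$. The law $F^n$ is the mixture of the laws
$U^\mu V^{n-\mu}$, where $\mu$ is binomial with parameters $n$ and $1-p$. By
Chernoff's inequality,
\[
\P\{\mu<48m\}\le e^{-n(1-p)/8}\le2^{-m}\le1/N_m(U,b).
\]
Hence $Q(HF^n,b)\le Q(HU^{48m},b)+Q(H,A)/N_m(U,b)$.

Apply Lemma~\ref{Lblock} to $G=U^{24m}\Phi_{b^2}$ with $l=2$ and $q=\infty$,
so that $\theta=1/2$. The second moment of $G$ is at most $A^2$. Thus
$\sum_j(1+j^2)w_j\le c$, and $\sum_jw_j^{1/2}\le c$ by the Cauchy--Schwarz
inequality. By \eqref{smooth} and Corollary~\ref{C1},
\[
Q(HU^{48m},b)\le c\,Q(H,A)\,Q(U^{24m},b)\le c\,Q(H,A)/N_m(U,b).\qedhere
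\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C3}]
The right-hand inequality is immediate. Let $S_1,\dots,S_d$ be independent
with law $W$. Choose real numbers $\beta_1,\dots,\beta_d$ linearly
independent over the field generated by the points of the support of $W$, and
put $G=\Law(\sum\beta_iS_i)$. Then $G$ is a finite convolution of
distributions from $\FF_\alpha$, and $Q(G^k,0)=Q(W^k,0)^d$. If $b$ is smaller
than all distances between the atoms of $G$, then $N(G,b)$ is the least
number of values of $(S_1,\dots,S_d)$ with total probability at least $1/2$.
By the law of large numbers for $\sum_i\log W\{S_i\}$, this number is
$e^{dh(W)+o(d)}$. Now \eqref{main} with $H=E$ gives
$Q(W^k,0)^d\le c(\alpha)e^{-dh(W)+o(d)}$. Take $d$-th roots and let
$d\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C4}]
If $W$ is absolutely continuous, there is $\varepsilon>0$ such that every set
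of $W$-measure at least $1/2$ has Lebesgue measure at least $\varepsilon$.
Then $bN(W,b)\ge\varepsilon$ for all $b$. Letting $b\to0$ in \eqref{fourier},
we get $\int|\wh W|^k\le c(\alpha)/\varepsilon$, and Fourier inversion shows
that $W^k$ has a bounded continuous density. Every power $W^m$ satisfies the
conditions of Theorem~\ref{T1}, so its absolute continuity implies
$\wh W\in L^{km}$. Conversely, if $\wh W\in L^r$, then $W^m$ has an
integrable characteristic function for every integer $m\ge r$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arak, T. V. (1981). On the convergence rate in Kolmogorov's uniform limit
theorem. I. \emph{Theory Probab. Appl.} \textbf{26}, 219--239.

Blachar, G., Hermon, J. and Salez, J. (2026). Cutoff on abelian groups.
arXiv:2611.23180.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration
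Inequalities}. Oxford University Press.

Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities
for finite Markov chains. \emph{Ann. Appl. Probab.} \textbf{6}, 695--750.

Esseen, C.-G. (1968). On the concentration function of a sum of independent
random variables. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{9}, 290--308.

G\"otze, F. and Zaitsev, A. Yu. (1998). Estimates for the rapid decay of
concentration functions of $n$-fold convolutions. \emph{J. Theoret. Probab.}
\textbf{11}, 715--731.

G\"otze, F. and Zaitsev, A. Yu. (2000). A multiplicative inequality for
concentration functions of $n$-fold convolutions. In \emph{High Dimensional
Probability II}, Birkh\"auser, 39--47. arXiv:1402.6966.

Griffin, P. S., Jain, N. C. and Pruitt, W. E. (1984). Approximate local limit
theorems for laws outside domains of attraction. \emph{Ann. Probab.}
\textbf{12}, 45--63.

Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}
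\textbf{97}, 1061--1083.

Hall, P. (1983). Order of magnitude of the concentration function.
\emph{Proc. Amer. Math. Soc.} \textbf{89}, 141--144.

Jain, V., Sah, A. and Sawhney, M. (2021). Anticoncentration versus the number
of subset sums. arXiv:2101.07726.

Jessen, B. and Wintner, A. (1935). Distribution functions and the Riemann
zeta function. \emph{Trans. Amer. Math. Soc.} \textbf{38}, 48--88.

Kahane, J.-P. and Salem, R. (1958). Sur la convolution d'une infinit\'e de
distributions de Bernoulli. \emph{Colloq. Math.} \textbf{6}, 193--202.

Kesten, H. (1969). A sharper form of the Doeblin--L\'evy--Kolmogorov--Rogozin
inequality for concentration functions. \emph{Math. Scand.} \textbf{25},
133--144.

Kolmogorov, A. N. (1958). Sur les propri\'et\'es des fonctions de
concentrations de M. P. L\'evy. \emph{Ann. Inst. H. Poincar\'e} \textbf{16},
27--34.

Li, J. (2026). Multiplicative comparisons of R\'enyi entropies for weighted
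Bernoulli sums. arXiv:2609.01529.

Nguyen, H. and Vu, V. (2011). Optimal inverse Littlewood--Offord theorems.
\emph{Adv. Math.} \textbf{226}, 5298--5319.

Rogozin, B. A. (1961). An estimate for concentration functions. \emph{Theory
Probab. Appl.} \textbf{6}, 94--97.

Salez, J. (2025). Cutoff for non-negatively curved diffusion processes.
arXiv:2501.01304.

Samorodnitsky, A. (2020). An upper bound on $\ell_q$ norms of noisy
functions. \emph{IEEE Trans. Inform. Theory} \textbf{66}, 742--748.
arXiv:1809.09696.

Tao, T. and Vu, V. (2009). Inverse Littlewood--Offord theorems and the
condition number of random discrete matrices. \emph{Ann. of Math.}
\textbf{169}, 595--632.

\endgroup
\end{document}
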